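# Optimal Partitions from a Value Oracle for Regular Convex Subadditive Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F(S)=f(\sum_{i\in S}x_i,\sum_{i\in S}y_i)$, where $y_i>0$ and $f$ is a convex, subadditive score function such that $f(\cdot,1)$ is strictly convex apart from possible affine tails. We show that an optimal partition into any prescribed number of parts can be found from polynomially many exact values of $F$, although the $x_i$, the $y_i$, their order and $f$ are all unknown. For rational values the algorithm is strongly polynomial. The order itself cannot in general be recovered, and exponentially many values are needed if subadditivity is dropped or a third sum is allowed.

## 1 Preliminaries

Fix a ground set $\mathcal V$ with $n$ elements, a set function $F\colon 2^{\mathcal V}\to\mathbb R$ with $F(\emptyset)=0$, and an integer $1\le t\le n$. Our subject is the partition problem

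$$F_t^*=\max_{\{S_1,\dots,S_t\}}\ \sum_{j=1}^t F(S_j), \tag{1}$$

where the maximum runs over partitions of $\mathcal V$ into $t$ nonempty parts, together with the subset problem

$$\max_{S\subseteq\mathcal V}F(S). \tag{2}$$

In scan statistics and one-dimensional clustering, $F$ comes from real sequences $X=(x_i)$ and $Y=(y_i)$ with $y_i>0$. Write $x(S)$ and $y(S)$ for their sums over $S$. The *priority* of a nonempty set is $g(S)=x(S)/y(S)$, and $g_i=x_i/y_i$. A set is *consecutive* if it equals $\{i: g_i\in I\}$ for an interval $I$. The labels of the elements carry no information about their priorities. We abbreviate $S\cup\{i\}$ and $S\setminus\{i\}$ to $S+i$ and $S-i$.

A *score function* is a continuous $f\colon\mathbb R\times(0,\infty)\to\mathbb R$ that tends to $0$ at the origin as long as $x/y$ stays bounded. It defines $F(S)=f(x(S),y(S))$. Suppose that $f$ is convex and subadditive. Then $r\mapsto f(rp)/r$ is nondecreasing and does not increase when $r$ is doubled, so it is constant. Thus $f(x,y)=y\,h(x/y)$ with $h=f(\cdot,1)$ convex. Conversely, every convex $h$ gives such a score.

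**Definition 1.** *A* planar representation *of $F$ is a triple $(X,Y,h)$, with all $y_i>0$ and $h\colon\mathbb R\to\mathbb R$ convex, such that*

$$F(S)=y(S)\,h(g(S))\qquad\text{for all nonempty } S\subseteq\mathcal V. \tag{3}$$

When a representation is given, (1) has a consecutive optimum [COR], [PehlNeill], and so does (2) [Neill]. One sorts by priority and applies dynamic programming; see [Gron], [ChiLian] for fast versions. Pehlivanian [Pehl] proposed starting from the set function instead. He introduced consecutive submodularity and sought conditions under which $F$ has a convex, subadditive extension to the plane, so that $F$ could be optimized directly. That approach still requires $X$ and $Y$ to be supplied. We show that, for the following class, it is enough that they exist.

**Definition 2.** *A planar representation is* regular *if, whenever $h$ is affine on an interval $[q,q']$ with $q<q'$, it is affine on $(-\infty,q']$ or on $[q,\infty)$. A closed half-line on which $h$ is affine is called a* tail*.*

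**Example:** Every strictly convex $h$ is regular. This covers $f=x^2/y$, which gives weighted $k$-means on the line, the rational scores $x^\alpha y^{1-\alpha}$ with $\alpha>1$, the Poisson score $x\log(x/y)+y-x$, and weighted Bregman clustering on the line. Only finitely many values of $h$ matter, so a strictly convex $h$ defined on an interval can be replaced by one defined on $\mathbb R$; see (9). The one-sided Gaussian and Poisson scan statistics, which vanish for $x\le y$, are regular with one tail.

A *value oracle* returns the exact value $F(S)$ for a queried set $S$.

**Theorem 1.** *There is a deterministic algorithm that, given only $t$ and a value oracle for a set function $F$ having a regular planar representation, finds optimal solutions of (1) and (2). The number of oracle calls is bounded by a polynomial in $n$ that does not depend on $t$. If the values of $F$ are rational, the algorithm runs in strongly polynomial time.*

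The statement fails for two neighbouring classes, even under strict convexity.

**Theorem 2.** *On each of the following classes, a randomized algorithm that solves (1) for $t=2$ with probability at least $1/2$ needs $\Omega(2^n)$ calls to a value oracle:*

*(i) $F(S)=f(x(S),y(S))$, where $f$ is a strictly convex score function, not required to be subadditive;*

*(ii) $F(S)=y(S)\,h\big(x(S)/y(S),\,z(S)/y(S)\big)$, where $(z_i)$ is a third real sequence and $h\colon\mathbb R^2\to\mathbb R$ is strictly convex.*

Both problems in Theorem 2 are polynomial when the sequences are known [PehlNeill], [HOR]. To our knowledge, all earlier exact algorithms for convex vector partitioning need the vectors or their order. In particular, [HOR] and [OnnRoth] allow an oracle for $f$ but take the vectors as input. Peters [Peters] solves single-peaked selection problems without finding the underlying axis, but there the individual preferences are explicit. The usual value-oracle theory does not apply either. Our $F$ is in general neither submodular nor supermodular. It is a maximum of modular functions, but a maximum of three arbitrary modular functions already cannot be maximized with polynomially many values [FKKY].

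Nor can one recover the hidden order: a single $F$ may have so many regular representations that every subset of $\mathcal V$ is consecutive in one of them (Proposition 2). Our main step is to cover the consecutive sets, without identifying them, by polynomially many subcubes of $2^{\mathcal V}$. On each subcube $F$ becomes supermodular once a known set of coordinates is complemented. The Lovász extensions of these pieces then combine into an exact concave relaxation of (1).

### 1.1 Second differences

Through Section 1.3 we fix a regular representation of $F$. It is used only in the analysis. Replacing $X$ by $-X$ and $h(q)$ by $h(-q)$ reverses the order and leaves $F$ unchanged, so every statement has a mirror image.

Let $\tau_q(r)=h(q)+h'_+(q)(r-q)$ be the supporting line of $h$ at $q$ given by the right derivative. Define the modular function $\ell_q(S)=\sum_{i\in S}y_i\tau_q(g_i)$. For nonempty $S$ it equals $y(S)\tau_q(g(S))$, so

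$$\ell_q(S)\le F(S),\qquad\text{with equality for } q=g(S). \tag{4}$$

The inequality is strict unless $h$ is affine between $q$ and $g(S)$. For disjoint $P,Q$, (4) gives

$$\Delta(P,Q):=F(P)+F(Q)-F(P\cup Q)\ge0 .$$

Hence $F_t^*$ is also the maximum over partitions into at most $t$ parts. We take this as its definition on ground sets with fewer than $t$ elements.

For $q<q'$, the affine function $\tau_{q'}-\tau_q$ has nonnegative slope, is nonpositive at $q$, and is nonnegative at $q'$. Consequently

$$q\mapsto\ell_q(i)\ \text{ is nondecreasing on } (-\infty,g_i]\ \text{ and nonincreasing on } [g_i,\infty). \tag{5}$$

If $g_i$ lies in a left tail, this map is constant on $(-\infty,g_i]$, and so nonincreasing everywhere. If $g_i$ lies in a right tail, it is nondecreasing everywhere.

*Contracting* two elements replaces them by one element that stands for their union. Adding their entries in $X$ and in $Y$ gives a regular representation of the new function. By the equality case of Jensen's inequality and regularity, $\Delta(i,j)=0$ exactly when $g_i=g_j$ or both priorities lie in a common tail. Call $F$ *reduced* if $\Delta(i,j)>0$ for all $i\ne j$.

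Part (i) of the next lemma is the known consecutive partitions property.

**Lemma 1.**

*(i) Some optimal partition into at most $t$ parts has only consecutive parts.*

*(ii) If $\Delta(i,j)=0$, then contracting $i$ and $j$ does not change $F^*_t$.*

*(iii) Let $F$ be reduced. Then the priorities of the elements are distinct. If $q<q'$, at least two of these priorities are $\le q'$, and at least two are $\ge q$, then $h$ is not affine on $[q,q']$.*

*Proof.* Let $q_1\le\dots\le q_k$ be the priorities of the parts of an optimal partition. Assign each element $i$ to any index $r$ that maximizes $\tau_{q_r}(g_i)$. By (4) the resulting partition is again optimal.

(i) The slopes of the lines $\tau_{q_r}$ are nondecreasing in $r$. So the least maximizing index is a nondecreasing function of $g_i$, and choosing it gives consecutive parts.

(ii) If $g_i=g_j$, the two elements have the same maximizing indices. If they lie in a left tail, the index $1$ is maximizing for both. In a right tail, the index $k$ is.

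(iii) Otherwise two priorities would coincide or, by regularity, lie in a common tail. □

For distinct $u,v\notin S$ put

$$D(u,v\mid S)=F(S+u)+F(S+v)-F(S+u+v)-F(S).$$

Submodularity means $D\ge0$ throughout, and supermodularity means $D\le0$ throughout. Here the sign depends on the positions of $u$ and $v$. Part (ii) below is a local form of the consecutive submodularity of [Pehl], valid for arbitrary nonempty $S$. The proof is an exchange argument of the kind used in [Topkis].

**Lemma 2.** *Let $U=S+u+v$.*

*(i) If $g_u,g_v$ are both $\le g(U)$ or both $\ge g(U)$, then $D(u,v\mid S)\le0$.*

*(ii) If $S\neq\emptyset$ and $g_u\le g(S)\le g_v$, then $D(u,v\mid S)\ge0$.*

*(iii) If, in (ii), $F$ is reduced and $g_u<g(S)$, then $D(u,v\mid S)>0$.*

*Proof.* (i) Assume $g_u,g_v\le g(U)$. Then $q=g(S+u)$ and $q'=g(S+v)$ are at least $g(U)$. Exchanging the names of $u,v$ if necessary, let $q\le q'$. By (5), $\ell_{q'}(v)\le\ell_q(v)$, so

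$$F(S+u)+F(S+v)=\ell_q(S+u)+\ell_{q'}(v)+\ell_{q'}(S)\le \ell_q(U)+\ell_{q'}(S)\le F(U)+F(S).$$

(ii) Now let $q=g(S)$ and $q'=g(U)$. If $q'\ge q$, then $\ell_{q'}(u)\le\ell_q(u)$, and

$$F(S)+F(U)\le\ell_q(S+u)+\ell_{q'}(S+v)\le F(S+u)+F(S+v).$$

If $q'<q$, then $\ell_{q'}(v)\le\ell_q(v)$, and

$$F(S)+F(U)\le\ell_q(S+v)+\ell_{q'}(S+u)\le F(S+v)+F(S+u).$$

(iii) The set $S$ contains an element of priority $\le q$ and an element of priority $\ge q$. Together with $u$ and $v$, these show by Lemma 1(iii) that $h$ is not affine on any interval $[r,q]$ with $r<q$. In the first case above, $g(S+u)<q$ therefore gives $\ell_q(S+u)<F(S+u)$. In the second, $\tau_q-\tau_{q'}$ is positive at $q$, hence at $g_v$, and so $\ell_{q'}(v)<\ell_q(v)$. □

Parts (i) and (ii) use different thresholds, $g(U)$ and $g(S)$, and they do not cover every case. So $D$ is not an exact comparison of priorities. The construction below is arranged so that the undecided cases do no harm.

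### 1.2 Covering the consecutive sets

**Definition 3.** *A* box *is a triple $\beta=(K,L,R)$ of disjoint subsets of $\mathcal V$ with $K\ne\emptyset$. Its* members *are the sets $S$ with $K\subseteq S\subseteq K\cup L\cup R$, parametrized by*

$$S_\beta(Z)=K\cup(L\setminus Z)\cup(R\cap Z),\qquad Z\subseteq L\cup R.$$

*The box is* supermodular *if $\Phi_\beta(Z)=F(S_\beta(Z))$ is a supermodular function of $Z$.*

A second difference of $\Phi_\beta$ equals $D(u,v\mid S)$ when $u,v$ are both in $L$ or both in $R$, and equals $-D(u,v\mid S)$ otherwise. In either case $S$ and $S+u+v$ are members. By Lemma 2, a box is therefore supermodular if

$$g_u\le g(S)\ \text{ for all } u\in L,\qquad g(S)\le g_v\ \text{ for all } v\in R,\qquad\text{for every member } S. \tag{6}$$

**Theorem 3.** *Let $F$ be reduced and have a regular planar representation. With $O(n^5)$ oracle calls, and polynomially many additions, subtractions and comparisons, one can construct at most $n^6$ supermodular boxes such that every nonempty consecutive set is a member of one of them.*

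We first find a cut through each consecutive set, and then treat its two ends separately. The cuts come from Ward's agglomerative rule [Ward]: start with singleton blocks, and repeatedly merge two blocks $P,Q$ for which $\Delta(P,Q)$ is least, until one block remains.

**Lemma 3.** *If $F$ is reduced, every block formed by this rule is consecutive.*

*Proof.* Suppose the current blocks are consecutive and a block $M$ lies between blocks $P$ and $Q$. We show that $P,Q$ are not chosen. Put $q=g(P\cup Q)$, $r=g(M)$ and $\delta=\tau_r-\tau_q$. The function $\delta$ is affine, $\delta(r)\ge0$, and $r$ lies strictly between $g(P)$ and $g(Q)$. So either $\delta\equiv0$ or, after exchanging $P$ and $Q$ if necessary, $\delta(g(P))>0$. In both cases

$$F(P\cup Q)+F(M)=\ell_q(P)+\ell_q(Q)+\ell_r(M)\le\ell_r(P\cup M)+\ell_q(Q)\le F(P\cup M)+F(Q).$$

If $\delta(g(P))>0$, the first inequality is strict. If $\delta\equiv0$, the second is strict: by Lemma 1(iii), $h$ is not affine between $r$ and $g(Q)$, so $\ell_q(Q)=\ell_r(Q)<F(Q)$. Hence $\Delta(P,M)<\Delta(P,Q)$. □

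The rule does not reveal which of two merged blocks comes first. The next construction does not need to know.

**Lemma 4.** *Let $F$ be reduced, $P\subseteq\mathcal V$ and $b\notin P$. With $O(n^3)$ oracle calls one can construct a list $\mathcal H(P,b)$ of at most $n^2$ pairs $(W,L)$, with $L\subseteq W\subseteq P$, such that the following hold if $g_b$ exceeds every priority in $P$:*

*(i) for every listed pair, $g_e\le g(W+b)$ for all $e\in L$;*

*(ii) for every real $\theta$, the set $B=\{i\in P:g_i\ge\theta\}$ satisfies $W\setminus L\subseteq B\subseteq W$ for some listed pair.*

*If $g_b$ is below every priority in $P$, the same list satisfies the mirror statements.*

*Proof.* For $v\in T\subseteq P$, call $v$ *exposed in $T$* if $D(v,b\mid T-v)>0$. This takes four oracle calls to test. Assume that $g_b$ exceeds every priority in $P$. Then:

(a) If $v$ is exposed in $T$, then $g_v<g(T+b)$. This follows from Lemma 2(i), since $g_b\ge g(T+b)$.

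(b) The element of least priority in $T$ is exposed in $T$. For $|T|=1$ this holds because $F$ is reduced. Otherwise it is Lemma 2(iii).

Put $P_0=P$. While $P_j$ has an exposed element, choose one, call it $v_j$, and put $P_{j+1}=P_j-v_j$. By (b) the sequence ends at the empty set. For every $j$, list the pair $(P_j,\emptyset)$. For every $j$ and every $v\in P_j$, also list the pair $(W,L)$ given by

$$W=P_j-v,\qquad L=\big\{e\in W:\ v\text{ is exposed in }P_j-e,\ \text{ and }\ D(v,e\mid W-e+b)\le0\big\}.$$

There are at most $(|P|+1)(|P|+2)/2\le n^2$ pairs, and each costs $O(n)$ calls.

(i) Let $e\in L$ and $S=W-e+b$. Since $v$ is exposed in $P_j-e$, (a) gives $g_v<g(S+v)$, and hence $g_v<g(S)$. If $g_e\ge g(S)$, Lemma 2(iii) would give $D(v,e\mid S)>0$, contrary to $e\in L$. So $g_e<g(S)$, and therefore $g_e<g(S+e)=g(W+b)$.

(ii) Let $j$ be the last index with $B\subseteq P_j$. If $B=P_j$, use $(P_j,\emptyset)$. Otherwise $P_j$ is nonempty and $v_j\in B$. By (a),

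$$g(P_j+b)>g_{v_j}\ge\theta .$$

Let $v$ be the element of least priority in $P_j$, and take the pair $(W,L)$ listed for $j$ and $v$. Since $B\neq P_j$, we have $v\notin B$, so $B\subseteq W$. Let $e\in W\setminus B$. By (b), $v$ is exposed in $P_j-e$. Also $g_v,g_e<\theta<g(P_j+b)$, so Lemma 2(i) gives $D(v,e\mid W-e+b)\le0$. Thus $e\in L$, which proves $W\setminus L\subseteq B$.

The construction refers only to values of $F$, so the mirror statements follow by reversing the representation. □

*Proof of Theorem 3.* List the $n$ boxes $(\{i\},\emptyset,\emptyset)$, and run Ward's rule, which takes $O(n^3)$ calls. For each pair of distinct elements $a,b$, let $P\ni a$ and $Q\ni b$ be the two blocks whose merger first joins them. For every $(W,L)\in\mathcal H(P,b)$ with $a\in W$ and every $(W',R)\in\mathcal H(Q,a)$ with $b\in W'$, list the box

$$\big(\,(W\setminus L)\cup(W'\setminus R)\cup\{a,b\},\ \ L-a,\ \ R-b\,\big).$$

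This gives at most $n+\binom n2n^4\le n^6$ boxes and uses $O(n^5)$ calls. Exchanging the last two entries of a box complements the argument of $\Phi_\beta$, which preserves supermodularity. So, by Lemma 3, we may assume in the analysis that all of $P$ precedes all of $Q$.

We check (6). If $L\neq\emptyset$, let $\gamma$ be the largest priority in $L$ and put $\pi(S)=x(S)-\gamma\,y(S)$. By Lemma 4(i), $\pi(W+b)\ge0$. Any member $S$ of the box is obtained from $W+b$ by deleting elements of $L$, on which $\pi\le0$, and adding elements of $Q$, on which $\pi>0$. Hence $\pi(S)\ge0$, that is, $g(S)\ge\gamma$. The inequality for $R$ is the mirror image. So every listed box is supermodular.

Now let $B$ be consecutive, with first element $a$ and last element $b\ne a$. By Lemma 3, $P\cup Q$ is consecutive, so it contains $B$. Moreover

$$B\cap P=\{i\in P:g_i\ge g_a\},\qquad B\cap Q=\{i\in Q:g_i\le g_b\}.$$

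Lemma 4(ii) and its mirror image supply pairs with $W\setminus L\subseteq B\cap P\subseteq W$ and $W'\setminus R\subseteq B\cap Q\subseteq W'$. Then $a\in W$ and $b\in W'$, and $B$ is a member of the resulting box. □

### 1.3 Relaxation over the boxes

There are too many ways to choose a box for each of $t$ parts, so we let a relaxation make the choice. The following proposition is a form of the known integrality of location problems on a line; compare [Kolen], [Peters].

**Proposition 1.** *Let $\lambda_S\ge0$, for nonempty $S\subseteq\mathcal V$, satisfy $\sum_{S\ni i}\lambda_S=1$ for every $i$ and $\sum_S\lambda_S\le t$. Then $\sum_S\lambda_SF(S)\le F_t^*$.*

*Proof.* Put $\Lambda=\sum_S\lambda_S$, so $1\le\Lambda\le t$. Divide $[0,\Lambda)$ into half-open intervals of lengths $\lambda_S$, in nondecreasing order of $g(S)$. Let $S(\omega)$ be the set whose interval contains $\omega$, and put $\phi_i(\omega)=\ell_{g(S(\omega))}(i)$.

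By (5), the superlevel sets of the step function $\phi_i$ are intervals. Hence some half-open interval $I_i\subseteq[0,\Lambda)$ of length $1$ maximizes the integral of $\phi_i$ among all subsets of measure $1$. The set $\{\omega:i\in S(\omega)\}$ has measure $1$, so

$$\sum_S\lambda_SF(S)=\sum_i\int_{\{\omega\,:\,i\in S(\omega)\}}\phi_i\ \le\ \sum_i\int_{I_i}\phi_i .$$

For $\rho\in[0,1)$, let $\omega_i(\rho)$ be the unique point of $I_i\cap(\rho+\mathbb Z)$. Grouping the elements by this point gives a partition into at most $t$ parts. By (4) its value is at least $\sum_i\phi_i(\omega_i(\rho))$, so this sum is at most $F_t^*$. Integrating over $\rho$ gives $\sum_i\int_{I_i}\phi_i\le F^*_t$. □

Let $F$ be reduced, and take the boxes $\beta=(K_\beta,L_\beta,R_\beta)$ of Theorem 3. Introduce variables $\lambda_\beta$, and $w_{\beta,e}$ for $e\in L_\beta\cup R_\beta$. Collect them in a vector $p\in\mathbb R^N$, where $N\le n^7$. Consider maximizing

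$$\Psi(p)=\sum_\beta\int_0^{\lambda_\beta}\Phi_\beta\big(\{e:w_{\beta,e}>r\}\big)\,dr \tag{7}$$

subject to $\lambda_\beta\ge0$, $\ 0\le w_{\beta,e}\le\lambda_\beta$, $\ \sum_\beta\lambda_\beta\le t$, and

$$\sum_{\beta:\,i\in K_\beta}\lambda_\beta+\sum_{\beta:\,i\in L_\beta}(\lambda_\beta-w_{\beta,i})+\sum_{\beta:\,i\in R_\beta}w_{\beta,i}=1\qquad(i\in\mathcal V). \tag{8}$$

Since each $K_\beta$ is nonempty, all feasible points lie in $[0,1]^N$.

**Corollary 1.** *The maximum of this program is $F_t^*$, and it is attained at a point $p^*\in\{0,1\}^N$.*

*Proof.* Given a feasible $p$, weight each set by the total length for which it occurs as $S_\beta(\{e:w_{\beta,e}>r\})$ in (7). By (8) these weights satisfy the hypotheses of Proposition 1, so $\Psi(p)\le F^*_t$.

Conversely, take an optimal partition with consecutive parts. Each part is $S_\beta(Z)$ for some $\beta$ and $Z$. Distinct parts use distinct boxes, because $K_\beta\neq\emptyset$. For these boxes set $\lambda_\beta=1$ and let $w_\beta$ be the indicator vector of $Z$. Set all other variables to $0$. This point is feasible and has value $F_t^*$. □

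To solve the program we use three published results.

(A) [Lov]. Let $\Phi$ be supermodular and $0\le w_e\le\lambda$. Then $\int_0^\lambda\Phi(\{e:w_e>r\})\,dr$ is the minimum, over all orderings $e_1,e_2,\dots$ of the ground set, of

$$\lambda\Phi(\emptyset)+\sum_k w_{e_k}\big[\Phi(\{e_1,\dots,e_k\})-\Phi(\{e_1,\dots,e_{k-1}\})\big].$$

The minimum is attained when the $w_{e_k}$ are nonincreasing.

(B) [GLS, Section 6.4], applied to a polytope consisting of one point. Let $p^*\in\{0,1\}^N$ be unknown. Suppose that each rational query $p\ne p^*$ is answered by an integer vector $c$ with $c\cdot(p^*-p)>0$, whose encoding length is bounded by a fixed polynomial in $N$ and the length of $p$. Then a deterministic procedure queries or outputs $p^*$ within time polynomial in $N$.

(C) [FT, Theorem 3.3]. Given $c\in\mathbb Q^N$ and a positive integer $M$, one can compute $\bar c\in\mathbb Z^N$ with $\|\bar c\|_\infty\le2^{4N^3}M^{N(N+2)}$ such that $\bar c\cdot m$ and $c\cdot m$ have the same sign for all $m\in\mathbb Z^N$ with $\|m\|_1<M$. The computation takes polynomial time, and its number of arithmetic operations is polynomial in $N$ and $\log M$.

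*Proof of Theorem 1.* (i) *The optimal value of (1).* Contract pairs with $\Delta=0$ until the function is reduced. By Lemma 1(ii) this preserves $F^*_t$. Form the program (7), fix $p^*$ as in Corollary 1, and run the procedure (B).

Answer an infeasible query with the inward normal of a violated constraint. At a feasible query $p$, (A) provides, with $O(N)$ oracle calls, a vector $c$ such that $\Psi(p)=c\cdot p$ and $\Psi(p')\le c\cdot p'$ for all feasible $p'$. If $p$ is not optimal, then $c\cdot(p^*-p)>0$. Let $d$ be the least common denominator of the entries of $p$. The integer vector $d(p^*-p)$ has $1$-norm at most $dN$. So the vector $\bar c$ given by (C) with $M=dN+1$ is a valid answer whenever $p$ is not optimal. We return $\bar c$, and we stop the procedure if $\bar c=0$ or if it exceeds its time bound.

If no feasible query is optimal, all answers are valid and the procedure outputs $p^*$. In every case, therefore, $F_t^*$ is the largest value of $\Psi$ at a feasible point among the queries and the output.

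For rational $F$ this computation is strongly polynomial. For real $F$, the signs of the products $c\cdot m$ define a solvable finite system of linear equations and strict inequalities with integer coefficients. That system has a rational solution, so a vector $\bar c$ as in (C) still exists, and finding it needs no oracle calls. The bound on the number of calls is unchanged.

(ii) *An optimal partition.* Return to the original $F$. While the ground set has more than $t$ elements, some pair lies in one part of an optimal partition, and contracting it preserves $F_t^*$. Every contraction has a regular representation, so step (i) can test all pairs. Contract one that preserves the value. After $n-t$ rounds, $t$ elements remain. By subadditivity, the $t$ sets they stand for form a partition of value $F_t^*$.

(iii) *Problem (2).* Reduce $F$ as in (i), and call the subsets of $\mathcal V$ represented by the remaining elements *groups*. A group $G$ satisfies $F(G)=\sum_{i\in G}F(\{i\})$. So the line $\tau_{g(G)}$ touches $h$ at every priority in $G$, and $F$ is modular on the subsets of $G$. By regularity, the priorities in $G$ either coincide or lie in one tail. In both cases $D(u,v\mid S)\le0$ for $u,v\in G$ and all $S$ avoiding them. In the first case this is Lemma 2(i). In the second, its proof applies because $\ell_q(u)$ and $\ell_q(v)$ are monotone in the same direction on all of $\mathbb R$. Hence $F$ is supermodular on the supersets of $\mathcal V\setminus G$.

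Using submodular function minimization [IFF], maximize $F$ over each box of the reduced function, over the subsets of each group $G$, and over the supersets of each $\mathcal V\setminus G$. We claim that the best set found solves (2).

The empty set is among the candidates, so suppose that a nonempty $S$ is optimal. By (4), $S^*=\{i:\tau_{g(S)}(g_i)>0\}$ is also optimal, and it consists of the elements on one side of a priority threshold. If $S^*$ is a union of groups, it is consecutive for the reduced function and we are done.

Otherwise $S^*$ splits a group $G$. The priorities in $G$ are then not all equal, so they lie in a tail, say $(-\infty,\xi]$, where $\xi$ is the largest of them. No other group $G'$ contains a priority below $\xi$. If it did, $\tau_{g(G')}$ would touch $h$ in the interior of this tail and so would coincide with $h$ on it, giving $\Delta(G,G')=0$. Thus all elements outside $G$ lie on the same side of the threshold. So $S^*\subseteq G$ or $S^*\supseteq\mathcal V\setminus G$, and $S^*$ is a candidate. □

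### 1.4 Notes on what $F$ does not reveal

We use an elementary interpolation fact. Let $p_1,\dots,p_m\in\mathbb R^d$ and $c_1,\dots,c_m\in\mathbb R$. Suppose there are affine functions $a_k$ with $a_k(p_k)=c_k$ and $a_k(p_l)<c_l$ for $l\ne k$. Then, for small $\eta>0$, the function

$$p\mapsto\max_k\big(a_k(p)+\eta\|p-p_k\|^2\big) \tag{9}$$

is strictly convex and takes the value $c_k$ at $p_k$.

The first consequence is that the boxes in Theorem 3 cannot be replaced by a short list of sets.

**Proposition 2.** *For every $n$ there is a set function $F$ on $\{1,\dots,n\}$ with the following property. For each subset $A$, $F$ has a planar representation, with $h$ strictly convex, in which the priorities are positive on $A$ and negative elsewhere.*

*Proof.* Take $y_i=2^i$, so that distinct sets have distinct $y$-sums. Let $\sigma_i=1$ on $A$ and $\sigma_i=-1$ elsewhere. We show by induction that, in addition, $h\ge0$, $h(0)=0$, and the priorities of all nonempty sets are distinct and nonzero. For $n=1$ take $x_1=\sigma_1$ and $h(q)=q^2$.

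Given $F$ on $\{1,\dots,n-1\}$ and a small $\delta>0$, define

$$F'(T)=\delta^2F(T),\qquad F'(T+n)=\frac1{y(T+n)}\qquad\big(T\subseteq\{1,\dots,n-1\}\big).$$

This does not depend on $A$. Let $(X,Y,h)$ be the representation of $F$ for $A-n$, and put $x_i'=\delta x_i$ for $i<n$ and $x'_n=\sigma_n$. We need a strictly convex function whose graph passes through two kinds of points.

The *inner* points are the origin and the points $(\delta g(T),\delta^2h(g(T)))$. They are distinct points on the strictly convex graph of $q\mapsto\delta^2h(q/\delta)$. Assign to each a supporting line of that graph, choosing the zero line at the origin. As $\delta\to0$, these points tend to the origin and these lines tend to the zero line.

The *outer* points are

$$\left(\frac{\sigma_n+\delta x(T)}{y(T+n)},\ \frac1{y(T+n)^2}\right).$$

As $\delta\to0$ they tend to distinct points of the parabola $q\mapsto q^2$, none of which is the origin. Assign to each the line through it that is parallel to the tangent at its limit.

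For small $\delta$, chosen once for the finitely many $A$, each line passes strictly below all the other points. In particular the abscissas are distinct. Now (9) gives the required function. It is nonnegative because one of the lines is zero. □

The lower bounds share one counting argument. Suppose that each of $m$ functions differs from a fixed $F_0$ on a single set, and that these $m$ sets are distinct. A deterministic algorithm making $k$ calls behaves as it does on $F_0$ for all but $k$ of the functions. If it must output at most two sets, one of which is the altered set, it succeeds on at most $k+2$ functions. By averaging, a randomized algorithm with success probability $1/2$ needs $k\ge m/2-2$.

*Proof of Theorem 2.* (i) Let $y_i=2^i$ for $1\le i\le n$, and $F_0(S)=y(S)^2$. For $\emptyset\ne A\ne\mathcal V$, let $x_i=1$ on $A$ and $x_i=-1$ elsewhere, and put

$$f_A(x,y)=y^2+4^{n+1}\max\{0,\ x-|A|+1\}.$$

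The resulting set function exceeds $F_0$ by $4^{n+1}$ at $A$ and agrees with it elsewhere. Every partition has $F_0$-value less than $4^{n+1}$, so $\{A,\mathcal V\setminus A\}$ is the unique optimum.

At each point $(x(S),y(S))$, including the origin, add the tangent plane of $y^2$ to a supporting plane of the second term. The $y$-sums are distinct, so the resulting affine function is strictly below $f_A$ at all the other points. By (9), the same set function arises from a strictly convex score function. Apply the counting argument with $m=2^n-2$.

(ii) Let $\mathcal V=E\cup\{a,b\}$ with $|E|=n-2$, and let $\varepsilon>0$ be small in terms of $n$. Give $a$, $b$ and the elements of $E$ the pairs $(x,y)=(-1,1)$, $(1,1)$ and $(0,\varepsilon)$, respectively. Put $F_0(S)=x(S)^2/y(S)$. For $Q\subseteq E$,

$$F_0(Q+a)=F_0(Q+b)=1-\varepsilon|Q|+O(\varepsilon^2),$$

and $F_0$ vanishes on all other sets. So a bipartition has value $2-\varepsilon|E|+O(\varepsilon^2)$ if it separates $a$ from $b$, and value $0$ otherwise.

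For $A\subseteq E$ put $z_b=1-\varepsilon|A|/2+\varepsilon/4$, put $z_i=-\varepsilon/2$ for $i\in A$, and put $z_i=-2$ for all other $i$. A nonempty $S$ has $z(S)<0\le F_0(S)$ unless $S=Q+b$ with $Q\subseteq A$. For such sets,

$$z(Q+b)-F_0(Q+b)=\frac\varepsilon4-\frac\varepsilon2|A\setminus Q|+O(\varepsilon^2).$$

Thus $z>F_0$ at $A+b$, and $z<F_0$ at every other nonempty set. The function $F_A=\max(F_0,z)$ differs from $F_0$ only at $A+b$, which is a part of its unique optimal bipartition.

These are finitely many strict inequalities. We may therefore perturb $X,Y$, in the same way for all $A$, so that they persist and the ratios $x(S)/y(S)$ become distinct. This is possible because $x(S)y(T)-x(T)y(S)$ is a nonzero polynomial for distinct nonempty $S,T$.

Prescribe the value $F_A(S)/y(S)$ at the point $(q_1,q_2)=(x(S)/y(S),\,z(S)/y(S))$. For $S=A+b$ take the affine function $q_2$. For every other $S$ take the tangent plane of $q_1^2$. Each is exact at its own point and strictly below the prescribed value at the others. So (9) gives a strictly convex $h$, and the counting argument applies with $m=2^{n-2}$. □

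Finally, the covering theorem needs its regularity assumption.

**Proposition 3.** *If regularity is omitted from Theorem 3, no algorithm making polynomially many oracle calls can produce a polynomial number of supermodular boxes covering the nonempty consecutive sets.*

*Proof.* Take $F$ and its representations from the proof of Proposition 2, for all $A\ne\emptyset$. Replace each $h$ by the maximum $\bar h$ of $0$ and the supporting lines of $h$ at the priorities of the nonempty sets. This preserves $F$. Each of those lines is negative at $0$, so all the functions $\bar h$ vanish on a common neighbourhood of $0$.

Add an element $o$ with $(x_o,y_o)=(0,M)$. For large $M$, every set containing $o$ has its priority in this neighbourhood, and hence has value $0$. So the extended function still does not depend on $A$. Also, for large $M$, the set $A+o$ has strictly the largest priority among the sets containing $o$.

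Choose $\xi$ strictly between the two largest of those priorities, and replace $\bar h(q)$ by $\max\{\bar h(q),\varepsilon(q-\xi)\}$. For small $\varepsilon>0$ this changes only the value at $A+o$, which becomes positive. The function is reduced, and $A+o$ is consecutive. Given a cover, we could maximize $F$ over the members of each box that contain $o$, and so find $A+o$ with polynomially many further calls. This contradicts the counting argument. □

Three limitations remain.

(i) We do not know whether Theorem 1 holds for every convex $h$. Proposition 3 rules out covering all consecutive sets, but it would be enough to cover the parts of one optimal partition.

(ii) The algorithm assumes that a regular representation exists. Polynomially many values cannot verify this, since raising $F$ far enough on one unqueried set with at least two elements destroys subadditivity.

(iii) The sign tests need exact values, and the polynomial in Theorem 1 has high degree. When the order is known, dynamic programming is much faster.
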